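# Subgradients of eigenvalue functions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of Lewis's formula for the subgradients of a permutation-invariant function of the eigenvalues of a real symmetric matrix. It covers Fréchet, limiting Fréchet and horizon subgradients of arbitrary extended-real-valued functions, and Clarke subgradients of locally Lipschitz ones. Both difficult inclusions follow from the nonexpansiveness of the eigenvalue map, applied at one auxiliary matrix.

## 1 Introduction

Many optimization problems involve a function $f\circ\lambda$, where $\lambda$ lists the eigenvalues of a symmetric matrix and $f$ is permutation-invariant. Although $\lambda$ is nonsmooth, Lewis [6, 7] showed that the subgradients of $f\circ\lambda$ come from those of $f$ by an orthogonal change of basis. Two steps cause the difficulty: lifting a Fréchet subgradient from vectors to matrices, and bringing a Clarke subgradient back down.

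The original proof studies directional derivatives of the eigenvalues, as does its extension to Jordan algebras by Lourenço and Takeda [8]. Ciligot-Travain and Traore [2] gave another proof of the Fréchet formula and deduced the Clarke formula by convexity arguments. Bùi, Bùi and Clason [1] work in a more general setting, passing through normal cones and epigraphs.

The simplest proof I know, and the closest to mine, is that of Drusvyatskiy and Paquette [4]. They assume $f$ is lower semicontinuous and reduce to the case where it is bounded below. They then characterize Fréchet subgradients by a derivative of the Moreau envelope with respect to its parameter, and compute the envelope and proximal map of $f\circ\lambda$. For the hard Clarke inclusion they refer to a separate argument in [7, Sections 7–8].

From [4] I borrow the idea of using the nonexpansiveness of $\lambda$ at the matrix $X+tY$. The simplification comes from ordering the coordinates first, so that $\lambda$ is *exactly affine* on the segment from $X$ to $X+tY$. One fixed $t>0$ then suffices, and each difficult step amounts to squaring an inequality between norms. The proof needs no envelopes, semicontinuity, eigenvalue perturbation theory or majorization, and no equality case of a trace inequality. The two classical matrix lemmas it uses are proved in Section 4.

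## 2 Notation

Let $S_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. Let $O_n$ be the orthogonal group. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order, so $\|\lambda(X)\|=\|X\|$.

Throughout, $f:\mathbf R^n\to[-\infty,+\infty]$ is permutation-invariant and $G=f\circ\lambda$. Thus
$$G(U^TXU)=G(X)\quad(U\in O_n),\qquad G(\operatorname{Diag}x)=f(x).$$

I call a pair of vectors $(x,y)$ a *diagonal form* of a pair of matrices $(X,Y)$ if some $U\in O_n$ satisfies
$$U^TXU=\operatorname{Diag}x\quad\text{and}\quad U^TYU=\operatorname{Diag}y. \tag{1}$$
By the spectral theorem, $(X,Y)$ has a diagonal form exactly when $XY=YX$.

## 3 Nonsmooth analysis

Let $g$ be an extended-real-valued function on a Euclidean space, finite at $u$. (Where $g$ is infinite, all its subdifferentials are empty.)

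- A *Fréchet subgradient* $v\in\partial^Fg(u)$ is a vector such that, for each $\epsilon>0$,
$$g(u+w)\ge g(u)+\langle v,w\rangle-\epsilon\|w\|\quad\text{for all small }w.$$
- *Limiting* subgradients $v\in\partial^Lg(u)$ and *horizon* subgradients $v\in\partial^\infty g(u)$ are defined by the existence of sequences with
$$u^r\to u,\qquad g(u^r)\to g(u),\qquad v^r\in\partial^Fg(u^r),\qquad \tau_rv^r\to v. \tag{2}$$
Here $\tau_r=1$ in the limiting case, and $\tau_r\downarrow0$ in the horizon case.
- If $g$ is Lipschitz near $u$, the *Clarke subdifferential* is the nonempty compact convex set $\partial^Cg(u)=\operatorname{conv}\partial^Lg(u)$. This standard description agrees with the definition by limits of gradients: see [3] and [9, Theorem 9.61].

The definitions involve only the Euclidean structure. Hence, if a linear isometry $T$ satisfies $g\circ T=g$, then $\partial^\#g(Tu)=T\,\partial^\#g(u)$ for each of these subdifferentials. I call this property *invariance*. It applies to $f$ under permutations and to $G$ under orthogonal conjugation.

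## 4 Commuting matrices and sorted pairs

The first lemma is from [6]. A single curve replaces the isospectral manifold used there.

**Lemma 4.1 (Commutation)** *If $\Phi:S_n\to[-\infty,+\infty]$ is invariant under orthogonal conjugation and $Y\in\partial^F\Phi(X)$, then $XY=YX$.*

**Proof** The matrix $K=XY-YX$ is skew-symmetric, so $\Phi$ is constant on the curve
$$e^{-sK}Xe^{sK}=X+s(XK-KX)+O(s^2).$$
Letting $s\downarrow0$ in the subgradient inequality gives $0\ge\langle Y,XK-KX\rangle=\operatorname{tr}K^TK$. Hence $K=0$. ∎

The second lemma is the symmetric case of the Hoffman–Wielandt inequality [5], with a standard variational proof.

**Lemma 4.2 (Nonexpansiveness)** *All $A,Z\in S_n$ satisfy $\|\lambda(Z)-\lambda(A)\|\le\|Z-A\|$.*

**Proof** Conjugate so that $A=\operatorname{Diag}a$ with $a$ nonincreasing. After squaring, the claim reads $\langle\operatorname{Diag}a,Z\rangle\le\langle a,\lambda(Z)\rangle$. Both sides are continuous in $a$, so I may assume $a$ is strictly decreasing.

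Let $W$ maximize $\langle A,\cdot\rangle$ over the compact set $\{U^TZU:U\in O_n\}$. Then $A$ is a Fréchet subgradient at $W$ of the function equal to $0$ on this set and $+\infty$ elsewhere. By Lemma 4.1, $W$ commutes with $A$, so $W$ is diagonal. Its diagonal is nonincreasing, since otherwise swapping two entries would increase $\langle A,W\rangle$. Thus $\langle A,Z\rangle\le\langle A,W\rangle=\langle a,\lambda(Z)\rangle$. ∎

Now call a pair of vectors $(x,y)$ *sorted* if $x+ty$ is nonincreasing for all small $t\ge0$. Every pair can be sorted by a common permutation: put $x$ in nonincreasing order, and use $y$ to break ties. Sorting a diagonal form gives another diagonal form, and by invariance it preserves the relation $y\in\partial^\#f(x)$. If $(x,y)$ is a sorted diagonal form of $(X,Y)$, then (1) shows
$$\lambda(X+tY)=x+ty\quad\text{for all small }t\ge0. \tag{3}$$
In particular, $x=\lambda(X)$.

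## 5 The main result

Notice that $G$ is Lipschitz near $X$ exactly when $f$ is Lipschitz near $\lambda(X)$. One direction follows from Lemma 4.2, and the other by restricting to diagonal matrices.

**Theorem 5.1 (Subgradients; Lewis [6, Theorem 5.3])** *Let $f:\mathbf R^n\to[-\infty,+\infty]$ be permutation-invariant, and let $X,Y\in S_n$. Let $\#$ be $F$, $L$ or $\infty$, or, if $f$ is Lipschitz near $\lambda(X)$, also $C$. Then*
$$Y\in\partial^\#(f\circ\lambda)(X)$$
*if and only if there are $x,y\in\mathbf R^n$ and $U\in O_n$ with*
$$y\in\partial^\#f(x),\qquad U^TXU=\operatorname{Diag}x,\qquad U^TYU=\operatorname{Diag}y.$$

**Proof**

*The Fréchet case.* Suppose $Y\in\partial^FG(X)$. By Lemma 4.1, $(X,Y)$ has a diagonal form $(x,y)$, and invariance gives $\operatorname{Diag}y\in\partial^FG(\operatorname{Diag}x)$. Restricting the subgradient inequality to diagonal matrices shows $y\in\partial^Ff(x)$.

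Conversely, let $(x,y)$ be a diagonal form of $(X,Y)$ with $y\in\partial^Ff(x)$. Sort it, and fix $t>0$ satisfying (3). For $H\in S_n$, put $h=\lambda(X+H)-x$. Comparing $X+H$ with $X$ and with $X+tY$ by Lemma 4.2 gives
$$\|h\|\le\|H\|\qquad\text{and}\qquad\|h-ty\|\le\|H-tY\|.$$
Square the second inequality. Since $\|y\|=\|Y\|$, it yields
$$\langle y,h\rangle\ \ge\ \langle Y,H\rangle-\frac{\|H\|^2}{2t}. \tag{4}$$
Hence, for each $\epsilon>0$ and all small $H$,
$$G(X+H)=f(x+h)\ \ge\ f(x)+\langle y,h\rangle-\epsilon\|h\|\ \ge\ G(X)+\langle Y,H\rangle-2\epsilon\|H\|.$$
Thus $Y\in\partial^FG(X)$.

*The limiting and horizon cases.* Suppose (1) holds and $y\in\partial^\#f(x)$, with sequences $x^r,y^r,\tau_r$ as in (2). By the Fréchet case, the matrices $U(\operatorname{Diag}x^r)U^T$ and $U(\operatorname{Diag}y^r)U^T$ satisfy (2) for $G$. Thus $Y\in\partial^\#G(X)$.

Conversely, suppose $Y\in\partial^\#G(X)$, with sequences $X_r,Y_r,\tau_r$ as in (2). The Fréchet case gives $U_r\in O_n$ and $y^r\in\partial^Ff(x^r)$ with
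$$U_r^TX_rU_r=\operatorname{Diag}x^r,\qquad U_r^TY_rU_r=\operatorname{Diag}y^r.$$
Pass to a subsequence along which $U_r\to U\in O_n$. Then $x^r$ and $\tau_ry^r$ converge to vectors $x$ and $y$ satisfying (1). Moreover $f(x^r)=G(X_r)\to G(X)=f(x)$, so $y\in\partial^\#f(x)$.

*The Clarke case.* The "if" direction follows from the limiting case by taking convex combinations, with $U$ and $x$ fixed.

Conversely, suppose $Y\in\operatorname{conv}\partial^LG(X)$. By the limiting case, every element of $\partial^LG(X)$ commutes with $X$, and hence so does $Y$. By invariance, assume $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$. Since $\partial^Cf(x)$ is closed and convex, separation reduces the claim $y\in\partial^Cf(x)$ to the following: for each $a\in\mathbf R^n$, some $w\in\partial^Lf(x)$ satisfies $\langle a,y\rangle\le\langle a,w\rangle$.

Fix $a$. Applying a common permutation to $x$, $y$ and $a$, assume $(x,a)$ is sorted, and put $A=\operatorname{Diag}a$. Because $Y$ is a convex combination of limiting subgradients, some $W\in\partial^LG(X)$ satisfies $\langle A,Y\rangle\le\langle A,W\rangle$. By the limiting case, $(X,W)$ has a sorted diagonal form whose first vector is $\lambda(X)=x$ and whose second vector $w$ lies in $\partial^Lf(x)$. For small $t>0$, equation (3) gives
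$$\lambda(X+tA)=x+ta,\qquad\lambda(X+tW)=x+tw.$$
Lemma 4.2 therefore shows $\|a-w\|\le\|A-W\|$. Squaring, and using $\|a\|=\|A\|$ and $\|w\|=\|W\|$, I obtain
$$\langle a,w\rangle\ \ge\ \langle A,W\rangle\ \ge\ \langle A,Y\rangle=\langle a,y\rangle.\qquad∎$$

**Example 5.2 (The role of sorting)** Take $n=2$, $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$, with $y=(0,1)$.

If $x=(0,0)$, the pair $(x,y)$ is not sorted. The choice $H=sY$ gives $\langle y,h\rangle=0$ and $\langle Y,H\rangle=s$ for $s>0$, so (4) fails for small $s$, whatever the value of $t$.

If $x=(1,0)$, the pair is sorted and (3) holds with $t=1$. For $H=\begin{pmatrix}0&s\\s&0\end{pmatrix}$, inequality (4) reads
$$\tfrac12\left(1-\sqrt{1+4s^2}\right)\ge-s^2,$$
which is sharp to second order.

## 6 Concluding remarks

Equation (3) shows that a commuting pair $(X,Y)$ has just one sorted diagonal form, namely $(\lambda(X),\lambda'(X;Y))$, where the prime denotes the one-sided directional derivative. Under its stated assumptions, Theorem 5.1 can therefore be written
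$$Y\in\partial^\#(f\circ\lambda)(X)\iff XY=YX\ \text{ and }\ \lambda'(X;Y)\in\partial^\#f(\lambda(X)).$$
Taking $X$ and $Y$ diagonal and using invariance recovers the diagonal subgradient theorem [6, Theorem 5.2].

The theorem is Lewis's and the two lemmas are classical. As I recall, ordering $y$ by adding a vector that is constant wherever $x$ is constant also occurs in the analysis of eigenvalue derivatives in [7]. I know [2] only through its abstract, so I cannot exclude some overlap with its arguments. What I offer is the use of (3) to settle both difficult inclusions directly from Lemma 4.2.
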